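# The Limits of Acceleration for Diffusion Models under Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free acceleration has reduced the cost of drawing an $\varepsilon$-accurate sample from a diffusion model from a power of $1/\varepsilon$ to a power of $\log(1/\varepsilon)$. The known lower bounds do not grow with the accuracy, so it has been unclear where this progress must stop. We study this question for samplers with a fixed budget of score evaluations. Given only $L^2$-accurate score estimates and a finite second moment, we show that $O(\log(1/\varepsilon))$ evaluations achieve total variation error $\varepsilon$, and that every sampler needs $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The obstruction comes from the tails of the data. For bounded support we construct a sampler that uses only $O(\sqrt{\log(1/\varepsilon)})$ evaluations, so that its error after $T$ evaluations is $\exp(-cT^2)$. In dimension at least two, we prove that no sampler can improve this beyond $\exp(-CT^3\log T)$. Both upper bounds are polynomial in the dimension.

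## 1 Introduction

A diffusion model generates data by repeatedly evaluating a learned score function (Ho et al., 2020; Song et al., 2021). Each evaluation is a pass through a large network. The basic measure of a sampler is therefore how quickly its error falls as the number $T$ of evaluations grows.

The standard sampler converges under two weak conditions: the score estimates are accurate in $L^2$, and the data have a finite second moment (Chen et al., 2023; Benton et al., 2024). It reaches total variation error $\varepsilon$ in dimension $d$ within $\widetilde O(d/\varepsilon)$ steps (Li and Yan, 2025). Li and Cai (2024) showed that acceleration needs no further assumption. They obtained $\widetilde O(d^{5/4}/\sqrt\varepsilon)$ steps and asked whether higher-order approximations could do better. Chen et al. (2026a) then made the dependence on $1/\varepsilon$ polylogarithmic. The dependence on $d$ has since been settled up to logarithmic factors (Xun and Price, 2026; Chen et al., 2026b; Wang and Zhang, 2026).

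The dependence on the accuracy, which is what Li and Cai set out to improve, remains open on both sides.

- *Upper bounds.* The guarantees in Table 1 are at least quadratic in $\log(1/\varepsilon)$. None gives an error that decays exponentially in $T$.
- *Lower bounds.* For fixed dimension and data scale, the existing bounds stay bounded as $\varepsilon\to0$. They do not exclude a sampler that attains every accuracy with one fixed budget.

This leaves the following question.

> *What is the fastest rate at which a score-based sampler can converge?*

| Result | Data | Number of evaluations |
|---|---|---|
| Li and Cai (2024) | second moment | $\widetilde O(d^{5/4}/\sqrt\varepsilon)$ |
| Chen et al. (2026a) | second moment | $O(d\,\ell^3)$ |
| Chen et al. (2026b) | second moment | $O(\sqrt d\,\ell^6)$ |
| **Theorem 1** | second moment | $O(d^2\ell)$ |
| **Theorem 3** | second moment | $\Omega(\ell/\log\ell)$ |
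| Gatmiry et al. (2026) | bounded support | $\widetilde O(R^2\ell^2)$ |
| **Theorem 2** | bounded support | $O(d^2R^2\sqrt\ell)$ |
| **Theorem 4** | bounded support, $d\ge2$ | $\Omega((\ell/\log\ell)^{1/3})$ |

*Table 1. Here $R$ is the scale of the data and $\ell=\log(2dR/\varepsilon)$. The lower bounds are for fixed $d,R$ and $\varepsilon\to0$. Gatmiry et al. assume sub-exponential score errors.*

### 1.1 Contributions

Under minimal assumptions, we answer the question up to a factor of $\log\log(1/\varepsilon)$. Exponential convergence is attainable, and essentially nothing faster is.

For bounded data, convergence can be much faster than exponential. Our sampler spends $O(k)$ evaluations per coordinate to approximate a transition density with error $e^{-k}$. It then uses $O(k)$ more, at random locations, to raise this error to the $k$-th power. The result is an error of $e^{-k^2}$. We also prove that a fixed power of $\log(1/\varepsilon)$ remains necessary.

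To our knowledge, these are the first query lower bounds for diffusion sampling that grow with the accuracy, and the first sublogarithmic upper bound for a fixed budget. The lower bounds apply to all adaptive randomized samplers. Our dependence on $d$ is worse than the best known, so the upper bounds improve on earlier work only at high accuracy. For bounded data, a gap between the exponents $1/3$ and $1/2$ remains.

### 1.2 Other related work

**High-accuracy sampling.** Our first sampler uses the first-order rejection step of Chen et al. (2026a), which is related to exact simulation of diffusions (Beskos and Roberts, 2005). Chen et al. (2026b) and Wang and Zhang (2026) choose step sizes from posterior moments. Our additions are a certificate that makes each rejection step exact and a telescoping bound on the total cost.

Our second sampler uses the acceptance-complement method (Kronmal and Peterson, 1981), interpolants as control variates (Bakhvalov, 1959), and product estimators for the exponential series (Bhanot and Kennedy, 1985).

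**Lower bounds.** Xun and Price (2026) and the two subsequent papers hide a random code in high dimension. Our instances have dimension one or two. Theorem 3 uses the polynomial method for decision trees (Nisan and Szegedy, 1994). Theorem 4 uses a zero count for Gaussian mixtures (Kalai et al., 2010) and a Wronskian argument in the spirit of Voorhoeve et al. (1975).

### 1.3 Notation

We write $\varphi_v$ for the density of $\mathcal N(0,vI)$, $\varphi=\varphi_1$, and $e_i$ for the coordinate vectors. The map $\mathsf{clip}_A$ is the projection onto $[-A,A]$. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript such as $C_r$ indicates dependence on that parameter. Symbols introduced for one sampler or one lower bound are local to it.

### 1.4 Organization

Section 2 describes the model, and Section 3 presents the samplers and theorems. Section 4 contains the proofs, with five lemmas deferred to the appendix. Section 5 lists open questions.

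## 2 Problem formulation

### 2.1 Preliminaries

**Forward process.** Let $X_0\sim p_{\mathsf{data}}$ in $\mathbb R^d$ and let $W$ be an independent Brownian motion. Put $X_v=X_0+W_v$, with density $p_v$ and score

$$s_v^\star(x)=\nabla\log p_v(x)=v^{-1}\big(\mathbb E[X_0\mid X_v=x]-x\big).\tag{1}$$

The variance-preserving process is a rescaling of this one. As usual we stop early, and we choose units so that the target is $p_1$.

**Samplers.** A sampler with budget $T$ is a randomized algorithm that evaluates score estimates $s_v(x)$ at adaptively chosen pairs $(x,v)$ with $v\ge1$, and then outputs a point $Y_1$. It makes at most $T$ evaluations on every run. Other computation is not counted.

### 2.2 Assumptions

We bound the score error at each noise level, as in Chen et al. (2026b).

**Assumption 1.** The map $(x,v)\mapsto s_v(x)$ is Borel, and $v\,\mathbb E\|s_v(X_v)-s_v^\star(X_v)\|^2\le\varepsilon_{\mathsf{score}}^2$ for all $v\ge1$.

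We consider two classes of data, each with a known scale $R\ge1$.

**Assumption 2.** $\mathbb E\|X_0\|^2\le R^2$.

**Assumption 3.** $\|X_0\|\le R$ almost surely.

Throughout, $0<\varepsilon\le1/2$ and $\ell=\log(2dR/\varepsilon)$.

## 3 Main results

### 3.1 Accelerated samplers

**Sampler I (finite second moment).** Choose large constants $C_0,C_1,C_2$ in this order, and set

$$w_j=2^j,\quad J=\lceil\log_2(16R^2/\varepsilon^2)\rceil,\quad N=2\lceil C_1d^2\ell\rceil,\quad \eta=(C_1d\ell)^{-3}.$$

The following quantity estimates $v^{-1}\mathbb E[\|X_0-x\|^2\mid X_v=x]$ from $d+1$ evaluations:

$$\widehat D_v(x)=d+v\|s_v(x)\|^2+\frac{\sqrt v}{\eta}\sum_{i=1}^d\big\langle e_i,\,s_v(x+\eta\sqrt v\,e_i)-s_v(x)\big\rangle .$$

Draw $Y_{w_J}\sim\mathcal N(0,w_JI)$ and $Y_{w_{J+1}}\sim\mathcal N(Y_{w_J},w_JI)$. For $j=J,\dots,1$, put $w=w_j$ and $B_j=\max\{2\widehat D_{2w}(Y_{2w})+2,\,0\}$. Starting at $v=w$, repeat the following transition until $v=w/2$.

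1. Let $S=1+B_j+\|Y_v-Y_{2w}\|^2/w$. Let $\Delta$ be the largest multiple of $w/N$ not exceeding $\min\{w/(C_0dS),\,v-w/2\}$.
2. Draw $g\sim\mathcal N(0,(1-\frac1{50d})^{-1}I)$ and put
$$A=1+\frac{\|g\|^2}{100d},\qquad b(t)=\sqrt\Delta\,\big\langle g,\,s_{v-\Delta}(Y_v+t\sqrt\Delta\,g)\big\rangle .$$
Draw $Q\sim\mathrm{Poisson}(2A)$ and independent uniform $U_1,\dots,U_Q\in[0,1]$. Accept $g$ with probability $\prod_{i\le Q}\frac{A+\mathsf{clip}_A(b(U_i))}{2A}$. On rejection, repeat this item.
3. Set $Y_{v-\Delta}=Y_v+\sqrt\Delta\,g$ and replace $v$ by $v-\Delta$.

The sampler stops and outputs $0$ if $\Delta=0$ occurs, or if it would exceed $C_2d^2\ell$ evaluations.

**Sampler II (bounded support).** The parameters are integers $k\ge10$ and $r\ge2$, and a spacing $0<\eta\le1/r$. Set

$$n=\lceil100dR^2\rceil,\quad\delta=1/n,\quad\beta=R\sqrt\delta,\quad m=100k,\quad M=e^{21k}.$$

Define the envelopes $K^\pm(g)=\varphi(g)\exp(\pm(\beta\|g\|+0.1))$. Since $\beta\sqrt d\le0.1$, we have $0.8\le\int K^-\le\int K^+\le1.3$. Hence the probability density $q\propto K^+-K^-$ satisfies $q\ge K^+-K^-$.

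Start from $z=0$. For $\lambda=0,\delta,\dots,1-\delta$, perform the following transition, and output the final $z$.

1. Draw $g\sim q$ and compute $\widehat K\in[K^-(g),K^+(g)]$ as described below.
2. Keep $g$ with probability $(\widehat K-K^-(g))/q(g)$. Otherwise replace it by a fresh draw from the density proportional to $K^-$.
3. Replace $z$ by $z+\sqrt\delta\,g$.

To define $\widehat K$, let $0<t\le1$, $v=(\lambda+t^2\delta)^{-1}$ and $x=v(z+t\sqrt\delta g)$. Let $\widehat\mu_t(g)$ be the projection of $\sqrt\delta\,(x+vs_v(x))$ onto the unit ball, and put

$$\widehat a(t)=\langle g,\widehat\mu_t(g)\rangle-t\|\widehat\mu_t(g)\|^2-\sum_{i=1}^d\widehat\partial_i\widehat\mu_{t,i}(g).\tag{2}$$

Here $\widehat\partial_i$ is the derivative at $g$ of the polynomial interpolant through the points $g+j\eta e_i$, $0\le j<r$.

By linear programming, find a polynomial $P(t)=1+\sum_{j=1}^mc_jt^j$ such that, with $t_j=j/m$,

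$$|c_j|\le M20^{-j},\qquad|P'(t_j)-\widehat a(t_j)P(t_j)|\le10^{-m}\qquad(1\le j\le m).\tag{3}$$

Draw independent uniform $U_1,\dots,U_k\in[0,1]$ and set

$$\widehat\Psi=P(1)\sum_{j=0}^k\frac1{j!}\prod_{i=1}^j\mathsf{clip}_{e^{-k}}\Big(\widehat a(U_i)-\frac{P'(U_i)}{P(U_i)}\Big).\tag{4}$$

Then $\widehat K$ is the projection of $\varphi(g)\widehat\Psi$ onto $[K^-(g),K^+(g)]$. If $\beta\|g\|>k$, if (3) is infeasible, or if $P$ vanishes somewhere in $[0,1]$, set $\widehat K=K^-(g)$ instead.

Sampler II never repeats a trial. A loop with constant rejection probability would fail with probability $e^{-\Theta(k)}$ after $k$ trials. It can be avoided here because scores at different noise levels determine the *normalized* transition density.

### 3.2 Convergence guarantees

**Theorem 1.** Under Assumptions 1 and 2, Sampler I has budget at most $Cd^2\ell$, and its output satisfies

$$\mathsf{TV}(X_1,Y_1)\le\varepsilon+C(d\ell)^C\varepsilon_{\mathsf{score}}.$$

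**Theorem 2.** Fix $\kappa\in(0,1]$. Under Assumptions 1 and 3, the parameters of Sampler II can be chosen so that its budget is at most $C_\kappa d^2R^2\sqrt\ell$ and

$$\mathsf{TV}(X_1,Y_1)\le\varepsilon+C_\kappa(dR)^4\varepsilon^{-\kappa}\varepsilon_{\mathsf{score}}.$$

### 3.3 Lower bounds

**Theorem 3.** Let $d\ge1$ and $T\ge C$. For every sampler with budget $T$, there is a distribution with $\mathbb E\|X_0\|^2\le1$ and a score estimate with $\varepsilon_{\mathsf{score}}\le e^{-T^2}$ such that

$$\mathsf{TV}(X_1,Y_1)\ge e^{-CT\log T}.$$

**Theorem 4.** Let $d\ge2$ and $T\ge C$. For every sampler with budget $T$, there is a distribution with $\|X_0\|\le1$ and a score estimate with $\varepsilon_{\mathsf{score}}\le e^{-cT^4}$ such that

$$\mathsf{TV}(X_1,Y_1)\ge e^{-CT^3\log T}.$$

In both theorems the score error is smaller than every fixed power of the sampling error, once $T$ is large. The loss is thus caused by the budget.

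Let $T^\star(\varepsilon)$ be the least budget that guarantees error $\varepsilon$ on a given class of data whenever $\varepsilon_{\mathsf{score}}\le\varepsilon^2$. The four theorems give the following statement, in which the exponent $2$ may be replaced by any constant greater than $1$.

**Corollary 1.** Fix $d$ and $R$, and let $H=\log(1/\varepsilon)\to\infty$. Then

$$\frac H{\log H}\lesssim T^\star(\varepsilon)\lesssim H\quad\text{under Assumption 2},$$

$$\Big(\frac H{\log H}\Big)^{1/3}\lesssim T^\star(\varepsilon)\lesssim H^{1/2}\quad\text{under Assumption 3 with }d\ge2 .$$

## 4 Analysis

We use two classical facts.

- *Markov's polynomial inequality.* A polynomial of degree $k$ satisfies $\sup_{[-1,1]}|P'|\le k^2\sup_{[-1,1]}|P|$.
- *The two-constants theorem.* Suppose a holomorphic function on the unit disc is bounded by $M$, and by $\delta\le M$ on a fixed real segment. Then it is bounded by $M^{1-c}\delta^c$ on any fixed smaller disc, with $c>0$ depending only on the segment and that disc.

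### 4.1 Proof of Theorem 1

Put $B_j^\star=w_j^{-1}\mathbb E[\|X_0-y\|^2\mid X_{2w_j}=y]$, evaluated at $y=Y_{2w_j}$. We compare the sampler with a *reference run*. It starts from $p_{w_J}$, projects each $B_j$ onto $[B_j^\star,B_j^\star+4]$, uses true scores in $b$, and has no budget.

**Step 1: each reference transition is exact.** One posterior moment controls the score everywhere at the next scale.

**Lemma 1.** If $B\ge w^{-1}\mathbb E[\|X_0-y\|^2\mid X_{2w}=y]$, then for all $x$ and all $v\in[w/2,w]$,

$$\sqrt w\,\|s_v^\star(x)\|\le2\sqrt B+6\|x-y\|/\sqrt w.$$

By the lemma and the choice of $\Delta$, the reference run satisfies

$$|b(t)|\le\frac{8\|g\|}{\sqrt{C_0d}}+\frac{6\|g\|^2}{C_0d}\le A .$$

Clipping is therefore inactive. By the Poisson generating function, $g$ is accepted with probability $\exp(\int_0^1b-A)\ge e^{-2A}$.

The proposal density is proportional to $\varphi(g)e^A$. Hence the accepted $g$ has density proportional to $\varphi(g)p_{v-\Delta}(Y_v+\sqrt\Delta g)$, which is the exact reverse transition. Step sizes depend only on earlier states and take finitely many values. We may thus couple the reference run with the forward process so that $Y_v=X_v$ at every visited level.

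The acceptance probability is at least $\mathbb Ee^{-2A}\ge c$. Also $\mathbb Ee^{tQ}=\mathbb Ee^{2(e^t-1)A}\to1$ as $t\downarrow0$, uniformly in $d$. Summing the geometric series over trials shows that the cost $Q_{\rm tot}$ of a transition satisfies $\mathbb E[e^{cQ_{\rm tot}}\mid\text{past}]\le C$.

**Step 2: counting transitions.** Define

$$\theta_j=\log\mathbb E\big[e^{\|X_0-X_{w_j}\|^2/(4w_j)}\mid X_{w_j}\big],\qquad\omega_j=w_j^{-1/2}\sup_{v\le w_j}\|W_v\|.$$

A union bound over scales would control the sum of these quantities only to order $\ell^2$. The next lemma saves a factor of $\ell$.

**Lemma 2.** With probability at least $1-\varepsilon/8$, we have $\sum_{j=2}^{J+1}(\theta_j+\omega_j^2)\le\Theta$, where $\Theta=Cd\ell$.

Jensen's inequality gives $B_j^\star\le8\theta_{j+1}$. Thus $S\le5+8\theta_{j+1}+8\omega_{j+1}^2$ throughout block $j$. On the event of Lemma 2 we have $C_0dS\le N$, so every step but the last in a block has $\Delta\ge w/(2C_0dS)$. There are therefore at most $Cd\Theta$ transitions.

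By Step 1 and a Chernoff bound, the first $Cd\Theta$ transitions cost at most $Cd^2\ell$ evaluations, except with probability $\varepsilon/8$. Computing the $B_j$ costs $(d+1)J$ more.

**Step 3: accounting for score error.** Couple the actual and reference runs until they first differ. By convexity and Pinsker's inequality, their initial states can be made equal except with probability $R/(2\sqrt{w_J})\le\varepsilon/8$.

Consider the computation of $B_j$. Write $v=2w_j$ and $x=X_v$, and let $u=(X_0-x)/\sqrt v$ under the posterior. By (1),

$$\phi_i(t)=t+\sqrt v\,\langle e_i,s_v^\star(x+t\sqrt v e_i)\rangle$$

is the mean of $u_i$ after tilting by $e^{tu_i}$. Hence $\mathbb E\|u\|^2=\sum_i(\phi_i'(0)+\phi_i(0)^2)$.

On the event of Lemma 2, Jensen's inequality gives $\mathbb Ee^{\|u\|^2/(4\Theta)}\le e$. It follows that $|\phi_i(t)|\le C\Theta^{1/2}$ and $|\phi_i''(t)|\le C\Theta^{3/2}$ for $|t|\le\Theta^{-1/2}$. If all the values $\phi_i(0),\phi_i(\eta)$ are computed within $\eta^2$, then

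$$\big|\widehat D_v(x)-\mathbb E\|u\|^2\big|\le Cd\eta\Theta^{3/2}\le1,$$

and the projection of $B_j$ is inactive. The law of $X_v+\eta\sqrt ve_i$ has $\chi^2$-divergence at most $e-1$ from $p_v$. So each value has mean absolute error at most $2\varepsilon_{\mathsf{score}}$. The total failure probability is at most $CJd\eta^{-2}\varepsilon_{\mathsf{score}}$.

Next fix one of the at most $JN^2$ possible pairs $(v,\Delta)$. Put $v'=v-\Delta$ and $\mathsf e=s_{v'}-s_{v'}^\star$. The factors in the acceptance probability lie in $[0,1]$, and the reference transition takes at most $C$ trials on average. The probability that the runs first differ in this transition is thus at most

$$C\sqrt\Delta\int_0^1\mathbb E\big[\|g\|\,\|\mathsf e(X_0+\xi)\|\big]\,\mathrm dt,\qquad\xi=W_v+t\sqrt\Delta\,g.\tag{5}$$

Here $\xi\sim\mathcal N(0,v''I)$ with $1\le v''/v'\le1+6/(C_0d)$. The ratio $\varrho=\varphi_{v''}(\xi)/\varphi_{v'}(\xi)$ therefore has $\mathbb E\varrho^2\le C$. By Cauchy–Schwarz, the expectation in (5) is at most

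$$(\mathbb E\|g\|^2\varrho)^{1/2}\,\big(\mathbb E\|\mathsf e(X_0+\xi)\|^2/\varrho\big)^{1/2}\le C\sqrt{d/v'}\,\varepsilon_{\mathsf{score}}.$$

Adding the failure probabilities proves the theorem. ∎

### 4.2 Proof of Theorem 2

**Step 1: reducing to the bias of $\widehat K$.** Let $z_\lambda=\lambda X_{1/\lambda}$ and $z_0=0$. By time inversion, $z_\lambda-\lambda X_0$ is a Brownian motion independent of $X_0$, and $z_1=X_1$.

Condition on $z_\lambda=z$ and put $u=\sqrt\delta X_0$, so that $\|u\|\le\beta$. The increment $(z_{\lambda+t^2\delta}-z)/(t\sqrt\delta)$ has density $\varphi(g)\Psi(t)$ at $g$, where

$$\Psi(t)=\mathbb E\big[e^{t\langle g,u\rangle-t^2\|u\|^2/2}\mid z_\lambda=z\big].$$

For $0<t\le1$ this density lies between $K^-$ and $K^+$. The desired transition density is $K(g)=\varphi(g)\Psi(1)$.

Let $\overline K(g)=\mathbb E[\widehat K\mid z,g]$. The kept proposals have density $\overline K-K^-$, and the remaining mass is distributed in proportion to $K^-$. The sampler's transition density is therefore

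$$\overline K+\Big(1-\int\overline K\Big)\frac{K^-}{\int K^-}.$$

Since $\int K=1$, its total variation distance from $K$ is at most $\int|\overline K-K|$. Coupling the two chains step by step gives

$$\mathsf{TV}(X_1,Y_1)\le\sum_\lambda\mathbb E_{z\sim z_\lambda}\int|\overline K-K|\,\mathrm dg.\tag{6}$$

**Step 2: raising the error to the $k$-th power.** Put $a=\Psi'/\Psi$. The score can have complex poles close to the interval of integration, whereas $\Psi$ is entire. This is why (3) fits $\Psi$ and not $a$.

**Lemma 3.** Suppose $\beta\|g\|\le k$ and $|\widehat a(t_j)-a(t_j)|\le20^{-m}$ for all $j$. Then (3) is feasible, and every solution satisfies $|P/\Psi-1|\le e^{-k}$ and $|a-P'/P|\le e^{-k}$ on $[0,1]$.

Assume the hypotheses of the lemma. Then $\Psi(1)=P(1)e^{\rho}$, where $\rho=\int_0^1(a-P'/P)$. Also $|\widehat\Psi/\Psi(1)-1|\le0.01$, so the projection defining $\widehat K$ is inactive.

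By independence, the mean of (4) is $P(1)\sum_{j\le k}\widehat\rho^{\,j}/j!$, where $\widehat\rho$ is the integral of the clipped residual. We have

$$|\widehat\rho|\le e^{-k},\qquad|\widehat\rho-\rho|\le e^{-k^2}+\int_{e^{-k^2}}^1|\widehat a-a|\,\mathrm dt.$$

Truncating the exponential series at degree $k$ costs at most $e^{-k^2}$.

If some node error exceeds $20^{-m}$, we use $|\overline K-K|\le K^+$. Thus, whenever $\beta\|g\|\le k$,

$$|\overline K-K|\le CK^+\Big(e^{-k^2}+\int_{e^{-k^2}}^1|\widehat a-a|\,\mathrm dt+20^m\sum_{j=1}^m|\widehat a-a|(t_j)\Big).\tag{7}$$

The remaining $g$ contribute at most $e^{-k^2}\int K^+e^{\beta^2\|g\|^2}\le Ce^{-k^2}$.

**Step 3: accounting for score error.** Let $\mu_t(g)$ be the mean of $u$ under the tilt that defines $\Psi(t)$. By (1), it equals $\sqrt\delta(x+vs_v^\star(x))$, with $x,v$ as in Section 3.1. Its Jacobian in $g$ is $t$ times the tilted covariance. Hence

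$$a(t)=\langle g,\mu_t(g)\rangle-t\|\mu_t(g)\|^2-\operatorname{div}\mu_t(g),$$

which is the quantity estimated in (2).

Since $\|u\|\le0.1$, the map $h\mapsto\mu_{t,i}(g+he_i)$ is holomorphic and bounded on $|h|\le2$. Numerical differentiation of the true values thus has error at most $C_r\eta^{r-1}$. It multiplies errors in those values by at most $C_r/\eta$.

Because $\delta v\le t^{-2}$, we have $\|\widehat\mu_t-\mu_t\|\le t^{-1}\sqrt v\,\|s_v(x)-s_v^\star(x)\|$. If $z\sim z_\lambda$ and $g$ has conditional density $\varphi\Psi(t)\ge K^-$, then $x\sim p_v$. Consequently

$$\mathbb E_z\int K^-\|\widehat\mu_t-\mu_t\|^2\,\mathrm dg\le\varepsilon_{\mathsf{score}}^2/t^2.$$

For $0\le h\le1$ we also have

$$\int\frac{K^+(g)^2(1+\|g\|)^2}{K^-(g+he_i)}\,\mathrm dg\le C\int\varphi(g)e^{3\beta\|g\|+|g_i|}(1+\|g\|)^2\,\mathrm dg\le Cd.$$

Applying Cauchy–Schwarz to each evaluation in (2) yields

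$$\mathbb E_z\int K^+|\widehat a-a|(t)\,\mathrm dg\le C_rd^{3/2}\Big(\eta^{r-1}+\frac{\varepsilon_{\mathsf{score}}}{t\eta}\Big).\tag{8}$$

**Step 4: choosing the parameters.** Combining (6)–(8),

$$\mathsf{TV}(X_1,Y_1)\le Cne^{-k^2}+C_rnd^{3/2}e^{Ck}\big(\eta^{r-1}+\varepsilon_{\mathsf{score}}/\eta\big).$$

Take $k=\lceil C\sqrt\ell\rceil$, so that the first term is at most $\varepsilon/2$. Then $nd^{3/2}e^{Ck}/\varepsilon\le e^{C'\ell}$ for an absolute constant $C'$.

Take $r=1+\lceil2C'/\kappa\rceil$ and $\eta=c_\kappa e^{-\kappa\ell/2}$. The term containing $\eta^{r-1}$ is then at most $\varepsilon/2$. Since $e^{Ck}\le C_\kappa e^{\kappa\ell/2}$, the coefficient of $\varepsilon_{\mathsf{score}}$ is at most $C_\kappa(dR)^4\varepsilon^{-\kappa}$. The sampler makes at most $n(m+k)dr\le C_\kappa d^2R^2\sqrt\ell$ evaluations. ∎

### 4.3 Proof of Theorem 3

Additional coordinates may be set to zero in the data, and their scores are then known. It therefore suffices to take $d=1$ here and $d=2$ in Section 4.4.

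**Step 1: placing one bit at each scale.** Put $K=2T+1$, $k=T^3$, $B=Ck^2$, $M=T^9$ and $D=M^{K+1}$.

Markov's polynomial inequality gives $\sup_{[-B,B]}|P|\le Ck^2B^{-1}\int_{-B}^B|P|$ whenever $\deg P\le k$. If the constant in $B$ is large, it follows that $|\int_{-1}^1P|\le\int_{1<|y|<B}|P|$. By Hahn–Banach, there is a function $\psi:\mathbb R\to[-1,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-B,B]$, and is orthogonal to all polynomials of degree at most $k$.

Write $\psi_j(y)=\psi(y/M^j)$. For $i>j$, the function $\psi_i$ equals $1$ on the support of $\psi_j$. For $b\in\{-1,0,1\}^K$, define

$$h_b=\prod_{j=1}^K\Big(1+\frac{b_j\psi_j}2\Big)=1+\sum_{j=1}^K\frac{b_j\psi_j}2\prod_{i>j}\Big(1+\frac{b_i}2\Big).\tag{9}$$

With $w=1/(4D^2)$, let

$$\pi_b=(1-w)\delta_D+\frac w{2D}\,h_b(y)\mathbb 1\{|y|\le D\}\,\mathrm dy.$$

This is a probability measure with $\mathbb E(X_0-D)^2\le1$. Translating the whole construction by $-D$ gives the required moment bound.

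**Step 2: each evaluation reads two bits.** Given $(x,v)$, define $j$ by $M^j\le\max\{|x|,\sqrt v\}<M^{j+1}$. Let $b'$ agree with $b$ in positions $j$ and $j+1$, where these exist, and vanish elsewhere. Let $s_v(x)$ be the true score of $\pi_{b'}$ at $(x,v)$.

**Lemma 4.** For every $b\in\{-1,1\}^K$, this estimate satisfies Assumption 1 for $\pi_b$ with $\varepsilon_{\mathsf{score}}\le e^{-T^2}$.

**Step 3: comparing degrees.** For each value of its random seed, the sampler is a decision tree of depth at most $2T$ in $b\in\{-1,1\}^K$. So $\mathbb P_b(|Y_1|\le1)$ is a multilinear polynomial of degree less than $K$.

In $\mathbb P_b(|X_1|\le1)$, the coefficient of $b_1\cdots b_K$ is

$$2^{-K}\frac w{2D}\int\psi_1(y)\,\mathbb P(|y+W_1|\le1)\,\mathrm dy\ \ge\ \frac{2^{-K}}{8D^3}.$$

Here we used that the second factor of the integrand has integral $2$, almost all of it within $[-M,M]$. Each coefficient of a function on $\{-1,1\}^K$ is bounded by the supremum of its absolute value. Hence for some $b$ the two probabilities differ by at least $2^{-K}/(8D^3)\ge e^{-CT\log T}$. ∎

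### 4.4 Proof of Theorem 4

The idea is to multiply a Gaussian density by $e^{f(\zeta)}$, where $\zeta=y_1+\mathrm iy_2$ and $f$ is holomorphic. Gaussian averaging preserves holomorphic functions. A score evaluation at any noise level then sees $f'$ at a single point, while the density depends on $\exp\int f'$.

Two obstacles must be overcome. The perturbation is complex, and the sampler may be a discontinuous function of its replies. We handle both by averaging over random real perturbations and continuing analytically.

**Step 1: constructing the instances.** Set

$$L=T^2,\quad\sigma=L^{-2},\quad k=4T+2,\quad K=T+2,\quad n=(k+1)K(K-1)+K.$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$, and write $\langle\chi,h\rangle=\int\chi h\,\mathrm d\gamma$, without conjugation. Call a query $P=(x,v)$ *admissible* if $\|x\|\le L\sqrt v$, and put

$$E_P(y)=\exp\Big(\frac{\sigma x^\top y}v-\frac{\sigma^2\|y\|^2}{2v}\Big).$$

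For a real polynomial $h$, define $s_v(x)=(\sigma m-x)/v$. Here $m=\langle yE_P,h\rangle/\langle E_P,h\rangle\in\mathbb R^2$ if $P$ is admissible and the denominator is nonzero, and $m=0$ otherwise.

Call $h$ *regular* if $|h(y)-1|\le\frac12\max\{1,\|y\|/L\}^{n+k}$ for all $y$. For regular $h$, let $X_0=\sigma y$, where $y$ has law proportional to $h\,\mathbb 1\{\|y\|\le L\}\,\mathrm d\gamma$. Then $\|X_0\|\le1$.

We have $(n+k)\log L=o(L^2)$, and $E_P(y)\le e^{\|y\|/L}$ for admissible $P$. Hence restricting any of $\langle1,h\rangle$, $\langle E_P,h\rangle$, $\langle yE_P,h\rangle$ and $\langle\bar\zeta^n,h\rangle$ to the disc $\|y\|\le L$ changes it by at most $e^{-cL^2}$. On this disc $E_P\ge e^{-2}$.

Inadmissible points have $p_v$-probability at most $e^{-cL^2}$, and the score error there is at most $1/v$. By (1), every regular instance therefore has $\varepsilon_{\mathsf{score}}\le e^{-cT^4}$.

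Suppose a sampler has error at most $\varepsilon$ on all regular instances. We show that $\varepsilon\ge T^{-CT^3}$. Inadmissible and repeated queries give no information, so we may assume that it makes exactly $T$ distinct admissible queries.

**Step 2: averaging over instances.** Let $C_3$ be a large constant and $r=T^{-C_3T}$. Equip polynomials with the submultiplicative norm $\|\sum_\alpha F_\alpha y^\alpha\|_*=\sum_\alpha|F_\alpha|T^{C_3|\alpha|}$. Let $\mathcal B$ be the set of complex polynomials $F$ of degree at most $n$ with $\|F-1\|_*<r$.

For real $F\in\mathcal B$, run the sampler on

$$h=F\cdot\Big(1+\tau\sum_{|\beta|\le k}\theta_\beta y^\beta\Big),\qquad\tau=L^{-2k},$$

where the $\theta_\beta$ are independent standard Gaussians. This $h$ is regular when $\|\theta\|\le L$, which fails with probability at most $e^{-cL^2}$. Define

$$\phi(x)=\Big(\frac{x_1-\mathrm ix_2}L\Big)^n\mathbb 1\{\|x\|\le L\},\qquad\mathcal A(F)=\mathbb E\big[\langle1,h\rangle\,\phi(Y_1)\big],\qquad\mathcal L(F)=\Big(\frac\sigma L\Big)^n\langle\bar\zeta^n,F\rangle.$$

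Gaussian convolution preserves $\bar\zeta^n$, and $|\phi|\le1$. For regular $h$, it follows that

$$\langle1,h\rangle\,\mathbb E[\phi(Y_1)\mid h]=\mathcal L(h)+O(\varepsilon+e^{-cL^2}).$$

The event $\|\theta\|>L$ contributes at most $e^{-cL^2}$ to the mean of either side, by Cauchy–Schwarz. Since $\mathbb Eh=F$,

$$|\mathcal A(F)-\mathcal L(F)|\le\delta:=C(\varepsilon+e^{-cL^2})\qquad\text{for real }F\in\mathcal B.\tag{10}$$

**Step 3: continuing to complex $F$.** For distinct admissible queries $P_1,\dots,P_T$, consider the $3T+1$ linearly independent functions

$$1,\qquad E_{P_i},\quad y_1E_{P_i},\quad y_2E_{P_i}\qquad(1\le i\le T).\tag{11}$$

Their low moments control their high moments, however close together the queries are.

**Lemma 5.** For $\chi$ in the real span of (11), put $|\chi|_k^2=\sum_{|\beta|\le k}\langle\chi,y^\beta\rangle^2$. Then $|\chi|_k>0$ unless $\chi=0$, and

$$|\langle\chi,y^\alpha\rangle|\le T^{C(T+|\alpha|)}|\chi|_k\qquad\text{for all }|\alpha|\le T^4.$$

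Let $V=(V_0,V_1,\dots,V_T)\in\mathbb R\times(\mathbb R^3)^T$ list the pairings of $h$ with (11). For fixed queries, $V$ is Gaussian. Its mean and covariance are polynomial functions of the array

$$\Gamma(F)=\big(\langle\chi,Fy^\beta\rangle\big)_{\chi\text{ in }(11),\ |\beta|\le k}.$$

Change to a real basis of the span that is orthonormal for $\tau|\cdot|_k$. The covariance at $F=1$ is then the identity. Lemma 5 gives

$$|\langle\chi,(F-1)y^\beta\rangle|\le T^{CT}r\,|\chi|_k\qquad(F\in\mathcal B,\ |\beta|\le k),$$

with $C$ independent of $C_3$. For large $C_3$, the mean and covariance thus stay within $T^{-3}$ of their values at $F=1$, even for complex $F\in\mathcal B$.

The Gaussian density formula $N_F(V)$ is consequently holomorphic on $\mathcal B$, and

$$|N_F(V)|\le C\,N'(V),\tag{12}$$

where $N'$ is the density obtained with $F=1$ and with $(1+1/T)\tau$ in place of $\tau$. This inequality does not depend on the basis.

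Now fix the sampler's seed. Each $P_i$ is a function of $V_1,\dots,V_{i-1}$. By successive conditioning, the density of the adaptively generated $V$ is $N_F(V)$, evaluated with the queries that $V$ determines. The same holds for $N'$.

Integrating $V_0\,\phi(Y_1)$ against this density and using (12), we see that $\mathcal A$ extends holomorphically to $\mathcal B$, with $|\mathcal A|\le C$. Also $|\mathcal L|\le1$ there, because $\sigma/L=T^{-6}$ and $\int(1+\|y\|)^{2n}\mathrm d\gamma\le(Cn)^n$.

Let $\|F-1\|_*\le r/4$, and take real and imaginary parts coefficientwise. Apply the two-constants theorem to $\xi\mapsto(\mathcal A-\mathcal L)(\operatorname{Re}F+2\xi\operatorname{Im}F)$ at $\xi=\mathrm i/2$. By (10),

$$|\mathcal A(F)-\mathcal L(F)|\le C\delta^c.\tag{13}$$

**Step 4: an operator that annihilates every sampler.** For $s\in\mathbb C^n$, put

$$g(\zeta)=\sum_{a=0}^{n-1}s_a\zeta^a,\qquad f(\zeta)=\int_0^\zeta g.$$

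Let $F_s$ be the Taylor polynomial of $e^{f(\zeta)}$ of degree $n$. Define coefficients $D_a$ and an operator $\mathcal D$ by

$$D(x)=\prod_{1\le i<j\le K}(x_i-x_j)^{2k+2}=\sum_aD_ax_1^{a_1}\cdots x_K^{a_K},\qquad\mathcal D\Phi=\sum_aD_a\,\partial_{s_{a_1}}\!\cdots\partial_{s_{a_K}}\Phi(0).$$

Give $s_a$ weight $a+1$. Then $\mathcal D$ reads only monomials of degree $K$ and weight $n$. When applying it, we may therefore replace $F_s$ by $e^f$, regarded as a formal power series in $s$. We claim that

$$\mathcal D[\mathcal A(F_s)]=0.\tag{14}$$

Write $V_i=u_i(1,m_i)$ with $m_i\in\mathbb R^2$. For a fixed seed, the queries and the output depend only on $m=(m_1,\dots,m_T)$. So $\mathcal A(F)$ is the average over seeds of $\int\phi(Y_1(m))\,\mathcal R_m(\Gamma(F))\,\mathrm dm$, where

$$\mathcal R_m(\Gamma(F))=\int V_0\,N_F\big(V_0,u_1(1,m_1),\dots,u_T(1,m_T)\big)\prod_{i=1}^Tu_i^2\,\mathrm du\,\mathrm dV_0.$$

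For fixed $m$, this formula defines a holomorphic function of the array near $\Gamma(1)$. It is unchanged when the three rows belonging to one query are multiplied by a positive number, since this merely rescales $V_i$. By the identity theorem, the same holds for complex factors near $1$.

The measure $E_{P_i}\gamma$ is a multiple of an isotropic Gaussian with some center $\zeta_i\in\mathbb C$ and coordinate variance $t_i$. Under that Gaussian, every polynomial $G$ in $\zeta$ satisfies

$$\mathbb E[\bar\zeta^{\,b}G(\zeta)]=\big[(\bar\zeta_i+2t_i\partial_\zeta)^bG\big](\zeta_i).$$

It follows that each entry in the rows of $\Gamma(e^f)$ belonging to $P_i$ is $e^{f(\zeta_i)}$ times a polynomial in $g(\zeta_i),\dots,g^{(k)}(\zeta_i)$. The row of the function $1$ has the same form, with $\zeta_0=0$ and $f(0)=0$. The scaling invariance removes the factors $e^{f(\zeta_i)}$.

Thus $\mathcal R_m(\Gamma(e^f))$ is a power series in the linear forms $g^{(j)}(\zeta_i)$, with $0\le j\le k$ and $0\le i\le T$. Applied to a product of $K$ such forms, $\mathcal D$ gives

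$$\mathcal D\prod_{l=1}^Kg^{(j_l)}(\zeta_{i_l})=K!\,\big(\partial_1^{j_1}\cdots\partial_K^{j_K}D\big)(\zeta_{i_1},\dots,\zeta_{i_K}).$$

Since $K=T+2$, two of the indices $i_l$ coincide. The corresponding factor of $D$ has exponent $2k+2$ and is differentiated at most $2k$ times, so the right side vanishes. Integrating over $m$ and the seed, as (12) permits, proves (14).

**Step 5: the target is not annihilated.** We have $\langle\bar\zeta^n,\zeta^j\rangle=2^nn!\,\mathbb 1\{j=n\}$. Hence

$$\mathcal D[\mathcal L(F_s)]=\Big(\frac{2\sigma}L\Big)^nn!\sum_a\frac{D_a}{\prod_l(a_l+1)}=\Big(\frac{2\sigma}L\Big)^nn!\int_{[0,1]^K}D\ \ge\ T^{-CT^3}.$$

For the last inequality, note that $D\ge0$ and restrict each $x_l$ to $[\frac{l-1}K,\frac{l-1/2}K]$. This gives $\int D\ge(2K)^{-n}$.

On the polydisc $|s_a|\le\frac r{16}(4T^{C_3})^{-(a+1)}$ we have $\|F_s-1\|_*\le r/4$. Cauchy's estimate, (13), (14) and $\sum_a|D_a|\le2^n$ now give

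$$T^{-CT^3}\le\big|\mathcal D[(\mathcal A-\mathcal L)(F_s)]\big|\le2^nK!\,(16/r)^K(4T^{C_3})^n\,C\delta^c\le T^{CT^3}\delta^c.$$

Therefore $\delta\ge T^{-CT^3}$. The term $e^{-cT^4}$ in $\delta$ is negligible, so $\varepsilon\ge T^{-CT^3}$. ∎

## 5 Discussion

With $L^2$-accurate scores and a finite second moment, the optimal budget is logarithmic in $1/\varepsilon$, up to a $\log\log$ factor. Bounded support lowers the exponent of the logarithm to at most $1/2$.

Three questions remain. The first is the exact exponent for bounded data, which we expect to be $1/2$. Our lower bound loses a factor of $T$ because averaging introduces $k\asymp T$ derivatives at each query point. The second is the rate for intermediate tails, such as sub-Gaussian data. The third is whether these rates can be combined with the optimal $\sqrt d$ dependence on the dimension.

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

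Put $\mu=1/v-1/(2w)>0$ and $y'=y+(x-y)/(v\mu)$. Since $v\mu\in[1/2,3/4]$, we have $\|y'-y\|\le2\|x-y\|$ and $\|y'-x\|\le\|x-y\|$.

The posterior given $X_v=x$ is the posterior given $X_{2w}=y$, reweighted by $\exp(-\mu\|X_0-y'\|^2/2)$. Reweighting by a decreasing function of $\|X_0-y'\|$ cannot increase the mean of $\|X_0-y'\|$. By (1),

$$v\|s_v^\star(x)\|\le\|y'-x\|+\mathbb E\big[\|X_0-y'\|\mid X_{2w}=y\big]\le3\|x-y\|+\sqrt{wB}.$$

The claim follows from $v\ge w/2$. ∎

### A.2 Proof of Lemma 2

Let $\xi_0=\sup_{v\le1}\|W_v\|$, and for $i\ge1$ let

$$\xi_i=w_{i-1}^{-1/2}\sup_{w_{i-1}\le v\le w_i}\|W_v-W_{w_{i-1}}\|.$$

These variables are independent, and $\mathbb Ee^{\xi_i^2/8}\le C^d$ by the reflection principle. Since $\omega_j\le\sum_{i\le j}2^{(i-j)/2}\xi_i$, Young's convolution inequality and a Chernoff bound give

$$\sum_{j=2}^{J+1}\omega_j^2\le C\sum_{i=0}^{J+1}\xi_i^2\le Cd\ell$$

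except with probability $\varepsilon/36$.

Let $Z_v(x)=\int e^{-\|x-y\|^2/(2v)}p_{\mathsf{data}}(\mathrm dy)$. This is at most $1$ and increases with $v$. Moreover $\theta_j=\log(Z_{2w_j}/Z_{w_j})(X_{w_j})$. The inequalities

$$\tfrac12\|X_0-y\|^2-\|W_v\|^2\le\|X_v-y\|^2\le2\|X_0-y\|^2+2\|W_v\|^2$$

imply

$$\theta_j\le\log\frac{Z_{w_{j+2}}(X_0)}{Z_{w_{j-1}}(X_0)}+\frac54\omega_j^2.$$

The logarithms telescope to at most $3\log(1/Z_2(X_0))$.

Put $\rho=6R/\sqrt\varepsilon$, and partition the ball of radius $\rho$ into at most $(3\rho)^d$ cells of diameter at most $2$. Except with probability $2\varepsilon/36$, the point $X_0$ lies in a cell of mass at least $\varepsilon(3\rho)^{-d}/36$. In that case $Z_2(X_0)$ is at least $e^{-1}$ times this mass, so $\log(1/Z_2(X_0))\le Cd\ell$. ∎

### A.3 Proof of Lemma 3

For complex $|t|\le20$ we have $|\Psi(t)|\le e^{20k+200\beta^2}\le M$. On $[0,1]$ we have $\Psi\ge1/M$ and $|a|\le k+1$. By Cauchy's estimate, the degree-$m$ Taylor polynomial of $\Psi$ satisfies the coefficient bounds in (3). Its residual at each node is at most $10(m+k)M20^{-m}\le10^{-m}$. So (3) is feasible.

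Let $P$ be any solution, and put $G=P'\Psi-P\Psi'$. The coefficient bounds give $|G|\le4M^2$ on $|t|\le10$. The constraints give $|G(t_j)|\le3M^210^{-m}$.

On $[0,1]$, the $j$-th Lagrange basis polynomial for the nodes $t_1,\dots,t_m$ is bounded by $m\binom{m-1}{j-1}$. These bounds sum to $m2^{m-1}$. By Hermite's contour formula on $|t|=10$, the interpolation remainder of $G$ is at most $5M^29^{-m}$. Hence $|G|\le8mM^25^{-m}$ on $[0,1]$, and

$$|(P/\Psi)'|=|G|/\Psi^2\le8mM^45^{-m}\le e^{-k}/2.$$

Since $P(0)=\Psi(0)=1$, this gives $|P/\Psi-1|\le e^{-k}/2$. Finally, $|a-P'/P|=|(P/\Psi)'|/(P/\Psi)\le e^{-k}$. ∎

### A.4 Proof of Lemma 4

Fix $(x,v)$, and put $\xi=x/\sqrt v$ and $\rho=\max\{|x|,\sqrt v\}$. Let $p=\pi_b*\varphi_v$ and $q=\pi_{b'}*\varphi_v$, and set $\alpha=\prod_{i\ge j+2}(1+b_i/2)$.

First set the bits with $i\le j-1$ to zero, and then those with $i\ge j+2$. By (9), this writes $\pi_b-\alpha\pi_{b'}$ as a sum of two signed measures, each of total variation at most $CK2^K$:

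- The first is supported in $|y|\le\rho B/M\le\rho/(2T^2)$ and annihilates polynomials of degree at most $k$.
- The second is supported in $|y|\ge M^{j+2}\ge M\rho$. It is zero if $j+2>K$.

On the support of the second measure, $|x-y|/\sqrt v\ge(M-1)\max\{|\xi|,1\}$. On the support of the first, $|x-y|/\sqrt v\ge|\xi|/2$ if $|\xi|\ge T^2$. In both cases we use Gaussian decay.

If $|\xi|<T^2$, the first measure is supported in $|y|\le\sqrt v/2$. Both $\varphi$ and $\varphi'$ are bounded on the strip $|\operatorname{Im}t|\le1$. Their degree-$k$ Taylor expansions about $\xi$ therefore have remainder at most $C2^{-k}$ on this support. Altogether,

$$\mathcal E(x):=|p-\alpha q|(x)+\sqrt v\,|p'-\alpha q'|(x)\le e^{-cT^3}v^{-1/2}(1+\xi^2)^{-2}.$$

Since $s_v(x)=q'(x)/q(x)$, at the point $x$ we have

$$p\,(s_v^\star-s_v)=(p'-\alpha q')-s_v\,(p-\alpha q).$$

By (1), $\sqrt v|s_v|\le|\xi|+D$ and $\sqrt v|s_v-s_v^\star|\le2D$. Hence

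$$v\int p\,|s_v-s_v^\star|^2\,\mathrm dx\le2D\int\mathcal E(x)(1+D+|\xi|)\,\mathrm dx\le CD^2e^{-cT^3}.$$

As $D=e^{O(T\log T)}$, this is at most $e^{-2T^2}$ for large $T$. ∎

### A.5 Proof of Lemma 5

We first prove a one-dimensional statement. Let $\psi=f\varphi$, where

$$f(t)=\sum_{i=0}^T(a_i+b_it)e^{z_it-\lambda_it^2/2}$$

has real parameters with $|z_i|\le1$ and $0\le\lambda_i\le T^{-8}$. Normalize so that $\sup_{\mathbb R}|\psi|=1$, and put $M_j=\int t^j\psi$. We claim that

$$\max_{j\le k}|M_j|\ge T^{-CT},\qquad|M_j|\le T^{C(j+1)}\quad(j\le T^4).\tag{15}$$

**A growth bound.** The function $f$ lies in the span of linearly independent functions $f_1,\dots,f_N$ with $N\le2T+2$. Each $f_j$ equals $e^{Q_j}$ or $te^{Q_j}$, where $Q_j$ is one of the exponents above.

The Wronskian $\mathcal W_j$ of $f_1,\dots,f_j$ is $e^{Q_1+\dots+Q_j}$ times a nonzero polynomial of degree at most $j^2$. Put $\mathcal W_0=1$ and

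$$A_j=\frac{\mathcal W_j'}{\mathcal W_j}-\frac{\mathcal W_{j-1}'}{\mathcal W_{j-1}},\qquad y_0=f,\qquad y_j=y_{j-1}'-A_jy_{j-1}.$$

By induction, $(\partial-A_j)\cdots(\partial-A_1)$ is the monic operator of order $j$ that annihilates $f_1,\dots,f_j$. In particular $y_N=0$.

Remove discs of radius $\rho=N^{-3}/100$ about the at most $N^3$ zeros of the Wronskians. At distance at least $\rho/2$ from these zeros, $|A_j(t)|\le T^C+T^{-8}|t|$. For any $u\ge1$, some horizontal line of height in $[-1/4,1/4]$ misses the removed discs. So does some circle about the origin of radius in $[u,u+1]$.

Let $t_0$ be the point where the line meets the imaginary axis. Cauchy estimates on $N$ nested discs about $t_0$, of radius at most $\rho/2$, give $|y_j(t_0)|\le e^{T^C}\max_{|t|\le1}|f|$.

Apply Grönwall's inequality to the system $y_{j-1}'=A_jy_{j-1}+y_j$, along the line and then around the circle. This path has length at most $15u$. With the maximum principle we obtain

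$$\max_{|t|\le u}|f|\le e^{T^Cu+u^2/8}\max_{|t|\le1}|f|.$$

The case $u=2$ and the two-constants theorem give $\max_{|t|\le1}|f|\le e^{T^C}\max_{[-1,1]}|f|$. By our normalization,

$$|f(t)|\le\exp\big(T^C(1+|t|)+|t|^2/8\big)\qquad(t\in\mathbb C).$$

Thus there is $B$ with $T^2\le B\le T^C$ such that $|\psi(t)|\le e^{-t^2/4}$ for real $|t|\ge B$. This proves the second part of (15).

We also have $|\psi|\le e^{T^C}$ on the complex disc of radius $2B$. So a Taylor polynomial of degree $T^C$ approximates $\psi$ within $1/10$ on $[-B,B]$. By Markov's polynomial inequality, $|\psi|\ge1/2$ on some interval $I\subset[-B,B]$ of length $T^{-C}$.

**Counting sign changes.** A nonzero linear combination of $p$ one-dimensional Gaussian densities with distinct variances has at most $2(p-1)$ real zeros (Kalai et al., 2010). The function $\psi$ is a pointwise limit of such combinations with $p=2T+2$. It therefore has at most $4T+2=k$ sign changes.

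Let $\omega$ be the monic polynomial whose simple roots are the sign changes of $\psi$ in $(-B,B)$. Then $\omega\psi$ has constant sign there. At least half of $I$ lies at distance at least $|I|/(4k)$ from every root. Hence

$$\Big|\int_{-B}^B\omega\psi\Big|\ge\frac12\int_I|\omega|\ge T^{-CT}.$$

The integral over $|t|>B$ is at most $e^{-B^2/8}$ in absolute value, which is negligible. The absolute values of the coefficients of $\omega$ sum to at most $(1+B)^k\le T^{CT}$. This proves the first part of (15).

**Passing to two dimensions.** For a unit vector $e$, the marginal of $\chi\,\mathrm d\gamma$ along $e$ has a density of the form $f\varphi$ above. Its moments of order at most $k$ are bounded by $2^k|\chi|_k$. By (15),

$$|\langle\chi,(e^\top y)^j\rangle|\le T^{C(T+j)}|\chi|_k\qquad(j\le T^4).$$

If $|\chi|_k=0$, then (15) forces every marginal to vanish, so $\chi=0$.

Finally, write $e^\top y=(e^{-\mathrm i\vartheta}\zeta+e^{\mathrm i\vartheta}\bar\zeta)/2$. Taking Fourier coefficients in $\vartheta$ bounds each $\langle\chi,\zeta^a\bar\zeta^{j-a}\rangle$, at the cost of a factor $2^j$. Every monomial $y^\alpha$ of degree $j$ is a combination of the $\zeta^a\bar\zeta^{j-a}$ whose coefficients have absolute sum at most $1$. This proves the lemma. ∎
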